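# The Price of Incentivizing Combinatorial Bandit Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommendation platform faces a combinatorial semi-bandit problem with $d$ atoms, and each of its recommendations must be Bayesian incentive-compatible (BIC). Known algorithms begin by sampling every atom. This can take exponentially many rounds, and their regret bounds inherit the cost. We show that the cost is avoidable, and we determine the optimal regret. For arbitrary feasible sets and independent, non-degenerate per-atom priors, the minimax Bayesian regret of BIC algorithms over $T$ rounds is
$$\tilde\Theta\big(\min\{dT,\ d^2+d\sqrt T\}\big),$$
compared with $\Theta(d\sqrt T)$ without incentives. Thus, up to logarithmic factors, incentives add $d^2$ to the optimal rate. Our algorithm is exactly BIC from the first round, and it needs neither payments nor initial data.

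## 1 Introduction

In *incentivized exploration*, a platform learns from a stream of users whom it can advise but cannot command. Each user cares only about her own reward. She follows a recommendation when it is her best action given that it was recommended, a condition known as *Bayesian incentive-compatibility* (BIC). The platform's only leverage is that it has seen the earlier outcomes and she has not.

Hu, Ngo, Slivkins and Wu (2022) brought this problem to *combinatorial semi-bandits*. There are $d$ atoms, such as road segments, and an arm is a feasible set of atoms, such as a route. There may be exponentially many arms, yet without incentives regret $O(d\sqrt T)$ is attainable for every family of arms. Does polynomial dependence on $d$ survive the BIC constraint, and at what price?

Hu et al. proposed a two-stage approach: collect some samples of every atom, then run Thompson Sampling, which they proved to be BIC after such a warm start. Their bounds on the first stage range from $\exp(O(d))$ to $\exp(O(d^3))$ rounds. Sellke (2023) gave a better bound in terms of the value of a zero-sum game, but this value can be exponentially small. The obstacle is real: even with uniform priors, sampling every atom can require $\exp(\Omega(d\log d))$ rounds (Proposition 3.4).

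**Our contributions.** We give a BIC algorithm with Bayesian regret $\tilde O(d^2+d\sqrt T)$ for every family of arms and all $T$ simultaneously. To our knowledge, no earlier bound was polynomial in $d$ for all families. We also prove a matching lower bound. In particular, regret $\Omega(d^2)$ is unavoidable already at $T=\Theta(d)$ with uniform priors, whereas unconstrained regret at that horizon is $O(d^{3/2})$.

The algorithm does not try to sample every atom. It first acquires a data set that supports near-optimal decisions, but only on an event of exponentially small probability. It then raises this probability to one while nearly preserving the value of the data. There are two main ingredients.

- An *amplification lemma* shows that a data set can double its own probability under the BIC constraint, provided that every part of it has enough marginal value. No incentive margin between arms is required.
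- A *virtual bonus* makes users optimistic about under-sampled atoms. It is created by conditioning on a few randomly chosen atoms being bad.

**Discussion.** Our results concern statistical efficiency. The algorithm knows the prior and solves optimization problems that need not be tractable. Its logarithmic factors are large, and we do not optimize them. We assume that each prior has polynomial mass near zero. This covers Beta priors, but Hu et al. and Sellke also allow thinner tails. Our bounds are tight in the worst case over families on $d$ atoms, and particular families may be easier.

**Related work.** The model originates with Kremer et al. (2014); see Slivkins (2019, Ch. 11) for a survey. Mansour et al. (2020) obtain $\sqrt T$ regret, with prior-dependent factors that can be exponential in the number of arms. For independent arms, Sellke and Slivkins (2021) reduce the price of incentives to the length of a warm start, and they ask whether regret can be much smaller than that length. Sellke (2023) and Kalvit et al. (2024) extend the warm-start analysis of posterior sampling to other structured problems. For linear bandits, Sellke (2023) shows that a warm start can take exponential time on a polytope, while Schiffer and Sellke (2025) achieve polynomial time on the Euclidean ball by using its curvature. Ramalingam et al. (2026) obtain approximate incentives without knowing the prior, when users are unsure of their arrival times. For semi-bandits without incentives, see Audibert et al. (2014) and Kveton et al. (2015).

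We build on several earlier ideas. Hiding exploration among exploitation is due to Kremer et al. (2014) and Mansour et al. (2020). Exponential growth of the exploration probability is due to Sellke and Slivkins (2021), and Sellke (2023) applies it to one atom at a time. Mixing honest and hallucinated data, and making explored options look bad, come from Simchowitz and Slivkins (2021). Conditioning on runs of zero rewards appears in Sellke and Slivkins (2021) and Hu et al. (2022). We sum confidence widths as in the standard analysis of optimistic algorithms.

## 2 Problem Formulation and Preliminaries

**Combinatorial semi-bandits.** There are $d\ge2$ atoms and a known nonempty family $\mathcal A$ of subsets of $[d]$, called arms. We identify arms with vectors in $\{0,1\}^d$. In round $t$ the algorithm chooses $A_t\in\mathcal A$, observes a reward in $[0,1]$ for each atom of $A_t$, and collects their sum. Given the vector $\theta\in[0,1]^d$, all rewards are independent, and those of atom $\ell$ are identically distributed with mean $\theta_\ell$. Write $\mu(A)=\langle\theta,A\rangle$.

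**Bayesian priors and regret.** The coordinates $\theta_\ell$ are drawn independently from known priors. We fix constants $c\in(0,\frac12]$ and $\alpha\ge1$ and assume that
$$\theta^0_\ell:=\mathbb E[\theta_\ell]\ge c\quad\text{and}\quad \mathbb P[\theta_\ell\le x]\ge c\,x^\alpha\qquad\text{for all }\ell\in[d],\ x\in(0,1].\tag{1}$$
Any finite collection of Beta priors satisfies (1) for some $c,\alpha$. Let $\mathrm{OPT}=\mathbb E[\max_{A\in\mathcal A}\mu(A)]$. The regret in round $t$ is $\mathrm{OPT}-\mathbb E[\mu(A_t)]$, and the Bayesian regret $\mathrm{Reg}(T)$ is its sum over $t\le T$.

**Incentive-compatibility.** An algorithm is BIC if
$$\mathbb E\big[(\mu(A)-\mu(A'))\,\mathbf 1\{A_t=A\}\big]\ge0\qquad\text{for all }t\text{ and all }A,A'\in\mathcal A.\tag{2}$$

**Partially specified rounds.** Our subroutines specify $A_t$ only on an *active event*, which the algorithm can recognize from its history and coins. Elsewhere the algorithm *exploits*: it chooses an arm with the largest posterior mean given everything it knows. For a fixed vector $b$, call a round *$b$-BIC* if
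$$\mathbb E\big[\langle\theta+b,A-A'\rangle\,\mathbf 1\{\text{active},\,A_t=A\}\big]\ge0\qquad\text{for all }A,A'\in\mathcal A.$$
Exploitation contributes a nonnegative amount to (2). Hence an algorithm is BIC if all its rounds are $0$-BIC.

**Conventions.** The notation $O(\cdot)$ hides dependence on $c$ and $\alpha$ only, and $\tilde O(\cdot)$ also hides a fixed power of $\log(dT)$. Coordinatewise maximum and minimum are denoted by $\vee$ and $\wedge$. Scalar functions and inequalities apply to vectors coordinatewise.

## 3 The price of incentives is quadratic

Our main result holds for every family of arms.

**Theorem 3.1.** *For every family $\mathcal A$ and all priors satisfying (1), there is a BIC algorithm whose regret in each round $T$ is $\tilde O(d^2/T+d/\sqrt T)$. Consequently,*
$$\mathrm{Reg}(T)=\tilde O\big(d^2+d\sqrt T\big)\qquad\text{for all }T.$$

Both terms are necessary.

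**Theorem 3.2.** *Let $d\ge7600$, and let rewards be Bernoulli.*

*(a) There is a family $\mathcal A$ such that, with uniform priors on $[0,1]$, every BIC algorithm has $\mathrm{Reg}(T)=\Omega(\min\{dT,d^2\})$ for all $T$.*

*(b) For each $T$ there are a family and priors satisfying (1) for which every algorithm has $\mathrm{Reg}(T)=\Omega(d\sqrt T)$.*

Regret never exceeds $dT$, and without incentives $O(d\sqrt T)$ is attainable for every family (Audibert et al., 2014). This gives the following comparison.

**Corollary 3.3.** *In the worst case over families and priors satisfying (1), the optimal Bayesian regret is $\tilde\Theta(\min\{dT,\,d^2+d\sqrt T\})$ for BIC algorithms and $\Theta(d\sqrt T)$ for unrestricted algorithms.*

Theorem 3.1 cannot be obtained by bounding the length of a warm start.

**Proposition 3.4.** *Let the arms be $[d-1]$ and $\{d\}$, with uniform priors. A BIC algorithm needs at least $(d-1)!/2^{d+1}$ rounds to sample atom $d$ with probability $1/2$.*

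*Proof Sketch for Theorem 3.1 (full proof in Section 4 and Appendices A, B, D).* Suppose we want per-round regret about $d/h$. We perform a sequence of *sweeps*, with a parameter $\beta$ that halves each time. Sweep $\beta$ produces a near-optimal data set with probability $\exp(-\tilde O(\beta(d+h)))$.

The sweep conditions on a $\beta$-fraction of the sampled atoms being bad, which gives under-sampled atoms a bonus of order $\beta$. This bonus covers the uncertainty about any atom with $\tilde\Omega(\beta^{-2})$ samples. Only the coarser data must be amplified from the previous sweep. That takes $\tilde O(\beta(d+h))$ doublings of probability, at $\tilde O(h/\beta)$ rounds per doubling. The parameter $\beta$ cancels, so each sweep takes $\tilde O(h(d+h))$ rounds. Multiplying by the per-round regret $d/h$ gives $\tilde O(d^2+dh)$, where $h=O(\sqrt T)$. ∎

*Proof Sketch for Theorem 3.2(a) (full proof in Appendix C).* One arm is better than all others by $\Omega(d)$ a priori, but worse than the optimum by $\Omega(d)$. The probability of trying any other arm starts at $e^{-\Omega(d)}$, and BIC lets it grow by only a constant factor per round. ∎

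## 4 A BIC algorithm with near-optimal regret

Let $\beta_0$ be the least power of two that is at least $1/c$. The algorithm runs in epochs indexed by $h=\beta_0,2\beta_0,4\beta_0,\dots$. Fix an epoch and set
$$H=h^2,\qquad r=d/h,\qquad L=2\lceil\Lambda\log_2(dh)\rceil,\qquad \varepsilon=2^{-L/2},$$
where $\Lambda$ is a sufficiently large constant depending on $c$ and $\alpha$. All schedules below are deterministic and are computed from the prior.

**Tapes and profiles.** Round each observed reward randomly to a bit with the same mean. We may then regard the $i$-th sample of atom $\ell$ as revealing the $i$-th bit of a *tape* $\omega_\ell$ of independent $\mathrm{Bernoulli}(\theta_\ell)$ bits. Let $X_\ell(k)$ be the posterior mean of $\theta_\ell$ given the first $k$ bits.

The *grid* is $\{0,1,4,16,\dots\}$, and $\lfloor x\rfloor_4$ is the largest grid value not exceeding $x$. A *profile* is a vector $n$ of $d$ grid values, each at most $H$. Put $X(n)=(X_\ell(n_\ell))_\ell$. For profiles $n\le n'$ define
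$$\|n\|=\sum_\ell\sqrt{n_\ell},\qquad \Delta(n,n')=\sum_{\ell:\,n_\ell<n'_\ell}\sqrt{n'_\ell}\ \le\ 2\big(\|n'\|-\|n\|\big).\tag{3}$$

Let $\sigma(k)=L/\sqrt{\max\{k,1\}}$. The *clean event* is that $|X_\ell(k)-\theta_\ell|\le\sigma(k)/2$ for all $\ell$ and all grid values $k\le H$. It fails with probability at most $\varepsilon/d$ (Lemma D.1).

**Readers and values.** A *reader* $R$ is a deterministic procedure that adaptively reads prefixes of the tapes and stops at some profile $\nu$. Its *transcript* is the collection of bits it has read. Each transcript occurs exactly when the tapes begin with those bits, so the posterior mean of $\theta$ given the transcript is $X(\nu)$. A fixed profile is a special case of a reader.

A *policy* for $R$ is a map $g$ from transcripts to arms, which we also view as a random arm. For a *bonus* $b\in[0,\beta_0]^d$, define
$$Q_b(g)=\mathbb E\langle\theta+b,g\rangle,\qquad V_b(R)=\max_gQ_b(g)=\mathbb E\max_{A\in\mathcal A}\langle X(\nu)+b,A\rangle.$$
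Reading more bits cannot decrease $V_b$. Also, $V_b(R)\ge\mathbb E\langle X(\nu)+b,g\rangle$ for every random arm $g$, whether or not it is a policy for $R$.

**Cohorts.** At the start of the epoch, draw $U$ uniformly from $(0,1]$. Define the *cohorts* $C_i=\{U\le2^{-i}\}$ and the *shells* $S_i=C_i\setminus C_{i+1}$. An event *owns* a reader if, on that event, each atom $\ell$ has been sampled at least $\nu_\ell$ times, so that the algorithm knows the transcript. Active recommendations will depend only on the tapes and the coins, so extra samples collected by exploitation do not affect them.

### 4.1 Amplifying a rare data set

The first lemma passes information from a shell to the next one, which is twice as likely.

**Lemma 4.1 (relay).** *Let $n\le n'$ be profiles, let $\Delta=\Delta(n,n')$, and let $\tau\in[1,1/\varepsilon]$ be a power of two. Suppose $S_i$ owns a reader $R$ whose profile is at most $n'$, and $S_{i-1}$ owns $n$. After at most $2L^2\tau$ rounds, all $b$-BIC, $S_{i-1}$ owns a reader $R'$ whose profile is at most $n'$ and which satisfies*
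$$V_b(R')\ge V_b(R)-5L^2\Delta/\tau.\tag{4}$$
*In each of these rounds, the active event is a subset of $S_i\cup S_{i-1}$ determined by $U$. Conditional on it, the mean of $\langle\theta+b,A_t\rangle$ is at least the right-hand side of (4).*

*Proof Sketch (full proof in Appendix A).* The larger shell imitates the smaller one by drawing transcripts of $R$ from its own posterior. Its share of the active event starts at $1/\tau$ and doubles as its estimates improve. ∎

Repeated relays accumulate losses, and we will need more of them than we can afford. The next lemma removes the loss when every part of the data set is valuable.

**Lemma 4.2 (amplification).** *Let $\lambda\in[1/H,1]$, and let $n\le n'$ be profiles such that*
$$V_b(n')-V_b(n'')\ge\lambda\big(\|n'\|-\|n''\|\big)\qquad\text{for all profiles }n\le n''\le n'.\tag{5}$$
*Suppose $C_e$ owns $n$ and $C_i$ owns $n'$. After $O(iL^9/\lambda)$ rounds, all $b$-BIC and active only within $C_e$, the cohort $C_{e+L^2}$ owns $n'$.*

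*Proof Sketch (full proof in Appendix A).* A short chain of relays gives a larger cohort a profile that is almost as valuable as $n'$. By (5), this profile must contain at least half of the missing data, as measured by $\Delta$. The loss in (4) is proportional to the missing data, so the argument can be repeated until nothing is missing. ∎

### 4.2 Simulating optimism

Let $\beta$ be an integer power of two with $\frac1{2(d+h)}<\beta\le\beta_0$. Define
$$s=\max\{1,\beta h\},\qquad D_\beta=\lceil22L^2\beta(d+h)\rceil,\qquad b(n)=(\beta\theta^0)\wedge\sigma(n).$$
Note that $s\le2\beta(d+h)$. The next lemma realizes the bonus $b(n)$ without payments, consistently along a growing sequence of profiles.

**Lemma 4.3 (virtual bonus).** *Let $0=n^1\le\dots\le n^s$ be profiles. Using fresh coins, one can construct a virtual instance $(\tilde\theta,\tilde\omega)$ and events $G_1\supseteq\dots\supseteq G_s$, with $G_1$ the sure event, that have the following properties.*

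*(a) The first $k$ bits of $\tilde\omega_\ell$ are known once atom $\ell$ has been sampled $k$ times. The event $G_j$ is determined by the coins and the real transcript of $n^j$.*

*(b) $\mathbb P[G_j]$ depends only on $n^1,\dots,n^j$, and it is at least $2^{-16L^2\beta(d+h)}$.*

*(c) Conditional on $G_j$, the pair $(\tilde\theta,\tilde\omega)$ has the prior law of $(\theta,\omega)$, and*
$$\mathbb E\big[\theta\mid\tilde\theta,\tilde\omega,G_j\big]=\frac{\tilde\theta+b(n^j)}{1+\beta}.$$

By (c), a $b(n^j)$-BIC subroutine becomes $0$-BIC when it is run on the virtual tapes and only on the event $G_j$.

Let $m_\beta$ be the least grid value with $\min\{1,\sigma(m_\beta)\}\le c\beta$. Then $m_{\beta_0}=0$ and $\sqrt{m_\beta}=O(L/\beta)$.

**Lemma 4.4 (sweep).** *Let $N$ be a profile, and suppose $C_{D_{2\beta}}$ owns $N\wedge m_\beta$. After $O(L^{12}h(d+h))$ rounds, all $0$-BIC and active only within $C_L$, the cohort $C_{D_\beta}$ owns a profile $N'$ with*
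$$V_0(N')\ge V_0(N)-O(Lr).$$
*The sweep lasts at least $H$ rounds.*

Lemmas 4.3 and 4.4 are proved in Appendix B.

### 4.3 The algorithm and its regret

Epoch $h$ proceeds as follows.

1. Set $N=(H,\dots,H)$.
2. For $\beta=\beta_0,\beta_0/2,\dots$, as long as $\beta>\frac1{2(d+h)}$, apply Lemma 4.4 and replace $N$ with $N'$.
3. Let $D$ be the last value of $D_\beta$. Relay from $S_D$ to $S_{D-1}$, and so on to $S_0$, using Lemma 4.1 with $b=0$, $n=0$, $n'=N$ and $\tau=H$.

*Proof of Theorem 3.1.* The first sweep needs no data, because $m_{\beta_0}=0$. Each sweep supplies the hypothesis of the next. All rounds are $0$-BIC, so the algorithm is BIC.

Initially $V_0(N)\ge\mathrm{OPT}-Lr-\varepsilon$, by the clean event. There are at most $L$ sweeps. So after Step 2 we have $D\le22L^2$, and $C_D$ owns a profile of value at least $\mathrm{OPT}-O(L^2r)$. Each relay in Step 3 loses at most $5L^2dh/H=5L^2r$.

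At the end of the epoch, each of $S_0,\dots,S_{D-1},C_D$ therefore owns a reader of value at least $\mathrm{OPT}-O(L^4r)$. These events partition the probability space and are independent of $(\theta,\omega)$. Hence, in every later round, the arm chosen by exploitation has regret $O(L^4r)$.

Now consider a round of epoch $h$. Split the expectation of the nonnegative variable $\max_A\mu(A)-\mu(A_t)$ between the active event and its complement.

- In Step 2, the active event contributes at most $d\,2^{-L}\le r$.
- In Step 3, the active event is independent of $\theta$, and it contributes $O(L^4r)$ by Lemma 4.1.
- The complement contributes at most the regret of exploiting everywhere. This is $O(L^4r)$ by the guarantee for the previous epoch. In the first epoch it is at most $d=O(r)$.

So every round of epoch $h$ has regret $O(L^4d/h)$.

Epoch $h$ lasts at least $h^2$ and at most $O(L^{13}h(d+h))$ rounds. If round $T$ belongs to it, then $h\le\max\{\beta_0,2\sqrt T\}$, and so $L=O(\log(dT))$. Also $T=O(L^{13}h(d+h))$, which gives $1/h=\tilde O(d/T+1/\sqrt T)$. This proves the per-round bound, and summing it proves the bound on $\mathrm{Reg}(T)$. ∎

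## A Amplification (proofs for Section 4.1)

In each active round, the algorithm generates a *display*, which is a real or hallucinated signal, and recommends an arm $g(\text{display})$. Suppose $g$ maximizes $\mathbb E[\langle\theta+b,g(\text{display})\rangle\mid\text{active}]$ over all maps. Then the round is $b$-BIC, because replacing an output $A$ with $A'$ gives another such map.

We start with two auxiliary lemmas. The first says that sampling atoms in proportion to their use by a policy is enough to evaluate that policy.

**Lemma A.1.** *Let $n\le n'$ be profiles, and let $g$ be a policy for a reader whose profile is at most $n'$. Let $R$ be a reader whose profile $\nu$ satisfies $n\le\nu\le n'$. For an integer $a\ge1$, put*
$$p=\mathbb E[g\mid\text{transcript of }R],\qquad \nu^+=\nu\vee\big(n'\wedge\lfloor ap\rfloor_4\big).$$
*Then $\mathbb E\langle\theta-X(\nu^+),g\rangle\le4L\Delta(n,n')/a+\varepsilon$.*

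*Proof.* The transcript of $n'$ determines $g$, so we may replace $\theta$ with $X(n')$. Coordinates with $\nu^+_\ell=n'_\ell$ then contribute zero. On the clean event, each other coordinate contributes at most $g_\ell\,\sigma(\nu^+_\ell)$. Since the transcript of $R$ determines $\nu^+$, we get
$$\mathbb E\langle\theta-X(\nu^+),g\rangle\le\varepsilon+\mathbb E\sum_{\ell:\,\nu^+_\ell<n'_\ell}p_\ell\,\sigma(\nu^+_\ell).$$
Each $\ell$ in this sum has $n_\ell<n'_\ell$ and $\nu_\ell^+\ge\lfloor ap_\ell\rfloor_4$. Thus $ap_\ell\le4\max\{\nu^+_\ell,1\}$, and its term is at most $4L\sqrt{n'_\ell}/a$. ∎

The second lemma lets a much rarer event imitate a policy without using any data.

**Lemma A.2.** *Let $\mathcal E,\mathcal F$ be disjoint events that the algorithm can recognize, with $0<\mathbb P[\mathcal F]\le4\cdot2^{-L}\,\mathbb P[\mathcal E]$. Suppose that on $\mathcal E$ the algorithm knows a signal $\Sigma$ with finitely many values. There is a map $g$ from signals to arms that maximizes $\mathbb E[\langle\theta+b,g(\Sigma)\rangle\mid\mathcal E]$ to within $\varepsilon$ and has the following property.*

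*Let $p=\mathbb E[g(\Sigma)\mid\mathcal E]$, and let $a\ge1$ be an integer. There are $La$ rounds, all $b$-BIC and active on $\mathcal E\cup\mathcal F$, during which each atom $\ell$ is sampled at least $\lfloor ap_\ell\rfloor$ times on $\mathcal F$.*

*Proof.* Let $g(z)$ maximize $\langle y(z)+v,A\rangle$ over $A\in\mathcal A$, where
$$y(z)=\mathbb E[\theta+b\mid\mathcal E,\Sigma=z],\qquad v=\frac{\mathbb E[(\theta+b)\mathbf 1_{\mathcal F}]}{\mathbb P[\mathcal E]}.$$
We have $\|v\|_1\le4(1+\beta_0)d\,2^{-L}\le\varepsilon$, which gives near-optimality.

On $\mathcal E$, display $\Sigma$ in every round. On $\mathcal F$, use fresh coins to display the sequence from Lemma D.2, applied to $g$ and the law of $\Sigma$ given $\mathcal E$. Given the active event and display $z$, the mean of $\theta+b$ is a positive multiple of $y(z)+v$. So the rounds are $b$-BIC. ∎

**Proof of Lemma 4.1.** If $\Delta=0$, take $R'=n'$. So assume $\Delta\ge1$, and put $\eta=5L\Delta/\tau$. We construct readers $R_0,R_1,\dots$ owned by $S_{i-1}$, with profiles $n=\nu^0\le\nu^1\le\dots\le n'$.

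*Construction.* Given $R_k$, put $w_k=2^k/\tau$. Let $g_k$ maximize, over policies $g$ for $R$, the objective
$$J_k(g)=(1-w_k)\,Q_b(g)+w_k\,\mathbb E\langle X(\nu^k)+b,g\rangle.$$
If $V_b(R_k)\ge J_k(g_k)$, stop and output $R'=R_k$. This happens at the latest when $w_k=1$, so always $k\le\log_2\tau\le L/2$.

Otherwise, run the following batch of rounds. Split $S_{i-1}$ into $2/w_k$ equal intervals of values of $U$, each of probability $w_k\mathbb P[S_i]$. Give each interval its own block of $L2^{k+1}$ rounds. The active event in a block consists of that interval and a fixed subinterval of $S_i$ of probability $(1-w_k)\mathbb P[S_i]$.

On the subinterval of $S_i$, display the true transcript $\Sigma$ of $R$. On the interval of $S_{i-1}$, display the sequence from Lemma D.2, applied with $a=2^{k+1}$ to $g_k$ and the conditional law of $\Sigma$ given the transcript of $R_k$. In both cases recommend $g_k(\text{display})$.

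The batch takes $4L\tau$ rounds, so all batches together take at most $2L^2\tau$. After the batch, $S_{i-1}$ owns the reader $R_{k+1}$ that continues $R_k$ up to
$$\nu^{k+1}=\nu^k\vee\big(n'\wedge\lfloor2^{k+1}p\rfloor_4\big),\qquad p=\mathbb E[g_k\mid\text{transcript of }R_k].$$

*Incentives.* A hallucinated display $\Sigma'$ has the same law as $\Sigma$. It is also conditionally independent of $\theta$ given the transcript of $R_k$. Therefore
$$\mathbb E[\theta\,\mathbf 1\{\Sigma'=z\}]=\mathbb E[X(\nu^k)\,\mathbf 1\{\Sigma=z\}]\qquad\text{for every transcript }z.$$
It follows that $\mathbb E[\langle\theta+b,g(\text{display})\rangle\mid\text{active}]=J_k(g)$ for every policy $g$. So the rounds of the batch are $b$-BIC, with conditional value $J_k(g_k)$.

*Value.* Let $g_{-1}$ be a policy with $Q_b(g_{-1})=V_b(R)$. For every $k$ reached by the construction,
$$J_k(g_k)\ge J_k(g_{k-1})=Q_b(g_{k-1})-w_k\,\mathbb E\langle\theta-X(\nu^k),g_{k-1}\rangle\ge Q_b(g_{k-1})-\eta.$$
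For $k\ge1$, the last inequality follows from Lemma A.1 with $a=2^k$, since $\varepsilon\le1/\tau$. For $k=0$, the expectation equals $\mathbb E\langle X(n')-X(n),g_{-1}\rangle\le\Delta$.

If the construction does not stop at $k$, then
$$\mathbb E\langle X(\nu^k)+b,g_k\rangle\le V_b(R_k)<J_k(g_k).$$
Since $J_k(g_k)$ is a convex combination of the left-hand side and $Q_b(g_k)$, we get $Q_b(g_k)\ge J_k(g_k)$. By induction, $J_k(g_k)\ge V_b(R)-(k+1)\eta\ge V_b(R)-L\eta$ for every $k$ reached. This bounds the conditional value of each round, and with the stopping rule it proves (4). ∎

**Proof of Lemma 4.2.** If $i\le e+L^2$, there is nothing to do. Otherwise it suffices to make $C_{i-1}$ own $n'$ in $O(L^9/\lambda)$ rounds, and then repeat.

Let $\tau$ be the least power of two that is at least $80L^4/\lambda$. Then $\tau\le160L^4H\le1/\varepsilon$. Put $e_j=i-1-L^2+jL$ for $0\le j\le L$, so that $e_0\ge e$ and $e_L=i-1$. We construct profiles $n=n^0\le n^1\le\dots\le n^L\le n'$ such that $C_{e_j}$ owns $n^j$ and $\Delta_j:=\Delta(n^j,n')$ satisfies $\Delta_{j+1}\le\Delta_j/2$.

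If $\Delta_j=0$, set $n^{j+1}=n^j$. Otherwise $\Delta_j\ge1$. Starting with the reader $n'$ on $S_i$, apply Lemma 4.1 with the profiles $n^j\le n'$ repeatedly, until $S_{e_j}$ is reached. This takes at most $2L^2$ relays. So $S_{e_j}$ owns a reader of value at least $V_b(n')-10L^4\Delta_j/\tau$.

Apply Lemma A.2 to the transcript of this reader, with $\mathcal E=S_{e_j}$, $\mathcal F=C_{e_{j+1}}$ and $a=\tau$. Let $g$ be the resulting policy and $p=\mathbb E[g]$. Now $C_{e_{j+1}}$ owns the deterministic profile
$$n^{j+1}=n^j\vee\big(n'\wedge\lfloor\tau p\rfloor_4\big).$$
We bound its value as in Lemma A.1. If $n^{j+1}_\ell<n'_\ell$, then $n^j_\ell<n'_\ell$ and $\tau p_\ell\le4\max\{n_\ell^{j+1},1\}$. Hence, by the clean event,
$$\mathbb E\langle\theta-X(n^{j+1}),g\rangle=\mathbb E\langle X(n')-X(n^{j+1}),g\rangle\le\varepsilon+\sum_{\ell:\,n^{j+1}_\ell<n'_\ell}p_\ell\,\sigma(n^{j+1}_\ell)\le\varepsilon+\frac{4L\Delta_j}\tau.$$
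Therefore
$$V_b(n^{j+1})\ge Q_b(g)-\varepsilon-\frac{4L\Delta_j}\tau\ge V_b(n')-\frac{20L^4\Delta_j}\tau\ge V_b(n')-\frac{\lambda\Delta_j}4.$$
By (5), $\|n'\|-\|n^{j+1}\|\le\Delta_j/4$. By (3), $\Delta_{j+1}\le\Delta_j/2$.

Since $\Delta_0\le dh<2^L$ and each $\Delta_j$ is an integer, we have $n^L=n'$. The number of rounds is at most $L(2L^2\cdot2L^2\tau+L\tau)=O(L^9/\lambda)$. ∎

## B Optimism (proofs for Section 4.2)

**Proof of Lemma 4.3.** We choose a random set $Z$ of atoms, replace their data with fake data, and condition on their real tapes beginning with zeros.

*Calibrating one atom.* Let $Y_\ell$ be the number of leading zeros of $\omega_\ell$, plus an independent uniform variable on $[0,1)$. For $x\le k$, the event $\{Y_\ell\ge x\}$ is determined by this variable and the first $k$ bits. By (1), for integers $1\le k\le H$,
$$\mathbb P[Y_\ell\ge k]=\mathbb E(1-\theta_\ell)^k\ge\tfrac12\,\mathbb P\big[\theta_\ell\le\tfrac1{2k}\big]\ge\tfrac c2(2k)^{-\alpha}\ge2^{-L}.\tag{6}$$
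The function $\varphi_\ell(x)=\mathbb E[\theta_\ell\mid Y_\ell\ge x]$ is continuous, and $\varphi_\ell(0)=\theta^0_\ell$. For an integer $k\ge1$, put $y=L/(2\beta_0\sqrt k)$. Splitting according to whether $\theta_\ell\le y$ gives
$$\varphi_\ell(k)\le y+e^{-ky}\cdot\tfrac2c(2k)^\alpha\le2y\le\sigma(k)/\beta,$$
where the middle inequality holds for all $k\ge1$ because $L$ is large. Also $\varphi_\ell(0)\le1\le\sigma(0)/\beta$.

Let $x^j_\ell$ be the least $x\ge0$ with
$$\varphi_\ell(x)\le b_\ell(n^j)/\beta=\min\{\theta^0_\ell,\ \sigma(n^j_\ell)/\beta\}.$$
The bounds above show that $x^j_\ell\le n^j_\ell$. By continuity, $\varphi_\ell(x^j_\ell)=b_\ell(n^j)/\beta$. Moreover, $x_\ell^j$ is nondecreasing in $j$.

*Choosing $Z$.* Put $\kappa=\beta/(1+\beta)$. For $j<s$, let
$$M_j=\{\ell:n^{j+1}_\ell\ne n^j_\ell\},\qquad k_j=\lceil12\kappa|M_j|\rceil+L.$$
We need a random set $Z$ such that $\mathbb P[\ell\in Z]=\kappa$ for every $\ell$, and $|Z\cap M_j|\le k_j$ surely for every $j$. If $\kappa\ge1/2$, independent inclusions suffice.

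Otherwise, first include each atom independently with probability $2\kappa$. Since $k_j$ is at least six times the expected size of the intersection, the Chernoff bound shows that constraint $j$ fails with probability at most $2^{-k_j}$. So some constraint fails with probability at most $s2^{-L}\le\kappa$. Condition on no failure. Each inclusion probability is then at least $\kappa$, and deleting atoms at random makes it exactly $\kappa$.

*The construction.* For $\ell\notin Z$, let $(\tilde\theta_\ell,\tilde\omega_\ell)=(\theta_\ell,\omega_\ell)$. For $\ell\in Z$, the algorithm draws $(\tilde\theta_\ell,\tilde\omega_\ell)$ afresh from the prior. By (6),
$$\pi_j(Z):=\prod_{\ell\in Z\cap M_j}\mathbb P\big[Y_\ell\ge x_\ell^{j+1}\mid Y_\ell\ge x^j_\ell\big]\ge2^{-Lk_j}.$$
Let $G_{j+1}$ be the event that $G_j$ occurs, that $Y_\ell\ge x^{j+1}_\ell$ for all $\ell\in Z$, and that a fresh coin with success probability $2^{-Lk_j}/\pi_j(Z)$ succeeds. Property (a) is immediate.

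The coin ensures that $\mathbb P[G_{j+1}\mid G_j,Z]=2^{-Lk_j}$ for every $Z$. Each atom lies in at most $\log_2h+1\le L$ of the sets $M_j$. Hence
$$\sum_jk_j\le12\beta dL+2sL\le16L\beta(d+h),$$
which proves (b). Since $\mathbb P[G_j\mid Z]$ does not depend on $Z$, conditioning on $G_j$ also preserves the law of $Z$.

Given $Z$, the event $G_j$ involves only the real atoms in $Z$ and auxiliary coins. So, given $Z$ and $G_j$, the virtual instance has the prior law and is independent of those real atoms. In particular, it is independent of $Z$ given $G_j$. Therefore
$$\mathbb E[\theta_\ell\mid\tilde\theta,\tilde\omega,G_j]=(1-\kappa)\tilde\theta_\ell+\kappa\,\varphi_\ell(x^j_\ell)=\frac{\tilde\theta_\ell+b_\ell(n^j)}{1+\beta},$$
which proves (c). ∎

**Proof of Lemma 4.4.** The sweep has $s$ steps. Each step amplifies some coarse data and then samples an optimistic policy. Put $a=H/s$, which is an integer, and $e_j=L+(j-1)(L^2+L)$. We define deterministic profiles $0=n^1\le\dots\le n^{s+1}$, write $b^j=b(n^j)$, and use the events $G_j$ of Lemma 4.3. We check below that this is not circular.

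Since $e_{s+1}\le3sL^2\le6L^2\beta(d+h)$, Lemma 4.3(b) gives
$$2^{-D_\beta}\le2^{-e_{s+1}}\,\mathbb P[G_j]\qquad\text{for all }j\le s.\tag{7}$$
We maintain the invariant that $C_{e_{j+1}}\cap G_j$ owns $n^{j+1}$ after step $j$. By induction and Lemma 4.3(a), the algorithm can recognize $C_{e_j}\cap G_j$ at the start of step $j$, and this event owns $n^j$.

*Choosing what to amplify.* Let $\bar n=n^j\vee(N\wedge m_\beta)$ and $N^+=n^j\vee N$. If $\bar n_\ell<N^+_\ell$, then $\bar n_\ell\ge\max\{n^j_\ell,m_\beta\}$. On the clean event we then have
$$X_\ell(N^+_\ell)-X_\ell(\bar n_\ell)\le\min\{1,\sigma(\bar n_\ell)\}\le\min\{c\beta,\sigma(n^j_\ell)\}\le b^j_\ell.$$
The other coordinates of $\bar n$ and $N^+$ agree. So the bonus is optimistic:
$$V_{b^j}(\bar n)\ge V_0(N^+)-\varepsilon\ge V_0(N)-\varepsilon.\tag{8}$$

For $\lambda\in\{1/H,2/H,4/H,\dots,1\}$, let $n(\lambda)$ attain the maximum over profiles
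$$\Phi(\lambda)=\max_{n^j\le n\le\bar n}\Big\{V_{b^j}(n)-\lambda\big(\|n\|-\|n^j\|\big)\Big\},$$
and put $\delta(\lambda)=\|n(\lambda)\|-\|n^j\|$. Let $\lambda_j$ be the least $\lambda$ with $\lambda\delta(\lambda)\ge r$, or $1$ if there is none. Set $\hat n^j=n(\lambda_j)$. By maximality, the pair $n^j\le\hat n^j$ satisfies (5) with $b^j$ and $\lambda_j$.

We have $\Phi(1/H)\ge V_{b^j}(\bar n)-r$, because $\|\bar n\|\le dh$. For $\lambda<\lambda_j$ we have $\Phi(2\lambda)\ge\Phi(\lambda)-\lambda\delta(\lambda)\ge\Phi(\lambda)-r$. Together with (8), this gives
$$V_{b^j}(\hat n^j)\ge\Phi(\lambda_j)\ge V_0(N)-Lr-\varepsilon,\qquad\frac1{\lambda_j}\le1+\frac{\|\hat n^j\|-\|n^j\|}r.\tag{9}$$

*Amplifying.* On $G_j$, the cohort $C_{e_j}$ owns $n^j$, and its subset $C_{D_{2\beta}}$ owns $\bar n\ge\hat n^j$. Run Lemma 4.2 on the virtual tapes, on the event $G_j$. By Lemma 4.3(c), these rounds are $0$-BIC. Afterwards $C_{e_j+L^2}\cap G_j$ owns $\hat n^j$.

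*Sampling.* Apply Lemma A.2 in the real instance, with bonus $0$, parameter $a$, and
$$\mathcal E=S_{e_j+L^2}\cap G_j,\qquad\mathcal F=\big(C_{e_{j+1}}\cap G_j\big)\cup C_{D_\beta}.$$
The signal is the virtual transcript of $\hat n^j$. By (7), these events are disjoint and $\mathbb P[\mathcal F]\le4\cdot2^{-L}\,\mathbb P[\mathcal E]$.

By Lemma 4.3(c), a policy $g$ for $\hat n^j$ has mean reward $Q_{b^j}(g)/(1+\beta)$ given $\mathcal E$. So, by (9), the resulting policy $g^j$ satisfies
$$Q_{b^j}(g^j)\ge V_{b^j}(\hat n^j)-(1+\beta)\varepsilon\ge V_0(N)-O(Lr).\tag{10}$$
Let $p^j=\mathbb E[g^j]$ under the prior, and set
$$u^j=\sum_{i\le j}\lfloor ap^i\rfloor,\qquad n^{j+1}=\hat n^j\vee\lfloor u^j\rfloor_4,\qquad N'=\lfloor u^s\rfloor_4.$$
All coordinates of $u^j$ are at most $as=H$. The event $C_{e_{j+1}}\cap G_j$ belonged to $\mathcal F$ in every step so far, so the invariant is maintained. The cohort $C_{D_\beta}$ belongs to $\mathcal F$ in all steps, so it ends up owning $N'$.

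*No circularity.* The policy $g^j$ is determined by the quantities $y$ and $v$ in the proof of Lemma A.2. By Lemma 4.3(b,c), these can be computed from $n^1,\dots,n^j$ without knowing the later profiles. So we first compute the whole sequence of profiles, and only then apply Lemma 4.3.

*Number of rounds.* Passing from $n^j$ to $\hat n^j$ raises coordinates only to values at most $m_\beta$, and $\hat n^j\le n^{j+1}$. Hence $\sum_j(\|\hat n^j\|-\|n^j\|)\le d\sqrt{m_\beta}$. By (9),
$$\sum_j1/\lambda_j\le s+h\sqrt{m_\beta}=O(Lh/\beta).$$
Amplification therefore takes $O(D_{2\beta}L^9\cdot Lh/\beta)=O(L^{12}h(d+h))$ rounds in total. Sampling takes $sLa=LH$ rounds. All active events lie in $C_{e_1}=C_L$.

*Value.* All expectations here are under the prior. Put $\sigma^j=\sigma(\lfloor u^j\rfloor_4)$, so that $\sigma(N')\le\sigma^j$ and $b^{j+1}\le\sigma^j$. By the clean event and (10), for every $j$,
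$$
\begin{aligned}
V_0(N')\ \ge\ \mathbb E\langle X(N'),g^j\rangle&\ \ge\ Q_{b^j}(g^j)-\langle b^j+\sigma(N'),p^j\rangle-\varepsilon\\
&\ \ge\ V_0(N)-O(Lr)-2\langle\sigma^j,p^j\rangle-\|b^j-b^{j+1}\|_1.
\end{aligned}
$$
Average this over $j\in[s]$. The bonuses decrease and start at most $\beta$, so the last term averages to at most $\beta d/s\le r$.

For the remaining term, put $u^0=0$, and use $ap^j_\ell\le u^j_\ell-u_\ell^{j-1}+1$ and $\sigma^j_\ell\le\min\{L,\,2L/\sqrt{u^j_\ell}\}$. Since $\sum_j(u^j_\ell-u^{j-1}_\ell)/\sqrt{u^j_\ell}\le2\sqrt H$, where zero increments are omitted,
$$\frac1s\sum_j\langle\sigma^j,p^j\rangle\le\frac d{sa}\big(4L\sqrt H+Ls\big)=O(Lr).$$
The last step uses $sa=h^2$ and $s\le\beta_0h$. Thus $V_0(N')\ge V_0(N)-O(Lr)$. ∎

## C Lower bounds (proofs for Section 3)

**Proof of Theorem 3.2(a).** Let $k=\lfloor d/19\rfloor\ge400$. Take a block $B$ of $7k$ atoms and $6k$ disjoint pairs of other atoms. The arms are $B$ and all *transversals*, which choose one atom from each pair. Any leftover atoms are added to every arm; they affect neither incentives nor regret, so we ignore them. Then $\mathbb E\mu(B)=3.5k$, each transversal has prior mean $3k$, and $\mathrm{OPT}\ge6k\cdot\frac23=4k$.

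Let $\mathcal E_t$ be the event that $A_t$ is a transversal. Put $\mathcal O_t=\bigcup_{t'<t}\mathcal E_{t'}$ and $q_t=\mathbb P[\mathcal O_t]$. Outside $\mathcal O_t$ no paired atom has been sampled, so every transversal has posterior mean $3k$. Summing (2) over all transversals $A$, with $A'=B$, gives
$$0\le6k\,q_t+\mathbb E\big[(3k-\mu(B))\,\mathbf 1_{\mathcal E_t\setminus\mathcal O_t}\big].$$
By Hoeffding's inequality, $\mathbb P[\mu(B)<3.25k]\le\eta:=e^{-k/56}$. Also,
$$3k-\mu(B)\le-k/4+3.25k\cdot\mathbf 1\{\mu(B)<3.25k\}.$$
Since $\mathbb P[\mathcal E_t\setminus\mathcal O_t]=q_{t+1}-q_t$, we obtain $q_{t+1}\le25q_t+13\eta$. As $q_1=0$, it follows that $q_{t+1}\le25^t\eta$.

For $t\le k/400$, this is at most $e^{-k/110}\le1/24$. In each such round,
$$\mathbb E\mu(A_t)\le3.5k+6k\,q_{t+1}\le3.75k.$$
Hence $\mathrm{Reg}(T)\ge\frac k4\min\{T,\lfloor k/400\rfloor\}$. ∎

**Proof of Theorem 3.2(b).** This is the usual two-point argument. Let the arms be the transversals of $\lfloor d/2\rfloor$ pairs, and put $\gamma=1/(10\sqrt T)$. Each $\theta_\ell$ is uniform on $[0,1]$ with probability $1/2$, and equals each of $\frac12\pm\gamma$ with probability $1/4$. This prior satisfies (1).

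Regret is a sum of nonnegative contributions from the pairs. Fix a pair. Its means are $(\frac12+\gamma,\frac12-\gamma)$ with probability $1/16$, and the reverse with probability $1/16$. The KL divergence between the laws of the history in these two cases is at most $17T\gamma^2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

So in each round, the two probabilities of choosing the worse atom sum to at least $1/2$. The pair contributes at least $\gamma/16$ per round, and $\mathrm{Reg}(T)\ge\lfloor d/2\rfloor\sqrt T/160$. ∎

**Proof of Proposition 3.4.** Let $B=[d-1]$ and $\mathcal E=\{A_t=\{d\}\}$. By (2),
$$0\le\mathbb E[(1-\mu(B))\mathbf 1_{\mathcal E}]\le\mathbb P[\mu(B)\le2]-\mathbb P[\mathcal E,\ \mu(B)>2].$$
Thus $\mathbb P[\mathcal E]\le2\,\mathbb P[\mu(B)\le2]\le2^d/(d-1)!$, by the formula for the volume of a simplex. A union bound over the rounds finishes the proof. ∎

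## D Probabilistic tools

The first tool is a version of the Bayesian Chernoff bound of Sellke and Slivkins (2021).

**Lemma D.1.** *The clean event fails with probability at most $\varepsilon/d$.*

*Proof.* The condition for $k=0$ holds surely. Fix $\ell$ and $k\ge1$, and let $\hat\theta$ be the average of the first $k$ bits. Integrating Hoeffding's tail bound gives $\mathbb E\exp(k(\theta_\ell-\hat\theta)^2)\le3$. By conditional Jensen's inequality, the same holds with $X_\ell(k)$ in place of $\theta_\ell$.

By Markov's inequality and the triangle inequality, $|X_\ell(k)-\theta_\ell|>\sigma(k)/2$ has probability at most $6e^{-L^2/16}$. There are at most $dL$ pairs $(\ell,k)$, and $6dLe^{-L^2/16}\le\varepsilon/d$. ∎

The second tool guarantees sample counts without changing the law of any single display.

**Lemma D.2.** *Let $\pi$ be a distribution on a finite set, let $g$ map this set to arms, and put $p=\mathbb E_{z\sim\pi}[g(z)]$. For every integer $a\ge1$ there is a random sequence $z_1,\dots,z_{La}$ such that each $z_i$ has law $\pi$ and, surely, each atom $\ell$ belongs to at least $\lfloor ap_\ell\rfloor$ of the arms $g(z_i)$.*

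*Proof.* Let $\Pi$ be the law of a block of $La/2$ independent draws from $\pi$. Only atoms with $ap_\ell\ge1$ impose a requirement. By the Chernoff bound, the block misses the requirement of such an atom with probability at most $e^{-L/16}\le1/(2d)$. So it meets all requirements with probability at least $1/2$.

Let $\Pi'$ be $\Pi$ conditioned on meeting them. Then $\Pi'\le2\Pi$, so $\Pi''=2\Pi-\Pi'$ is a probability distribution. Draw one block from $\Pi'$ and one from $\Pi''$, and concatenate them in uniformly random order. Each half has law $\Pi$, and the block drawn from $\Pi'$ meets all requirements. ∎
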